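# Limits of Fair Normal and Poisson Models: A Sharp Threshold and Exact Optima for Regular Bounded Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Do et al. (2022) proposed two fairness criteria for generalized linear models (GLMs), equalized expected outcomes and equalized expected log-likelihoods, and a convex penalty that bounds both. We determine what the criteria themselves cost when they are imposed at every outcome value of a correctly specified normal or Poisson model. We assume that each group's true score has a smooth density on a bounded interval, positive inside and behaving like (distance to the endpoint)$^\alpha$. We also assume a generic condition on the groups' Laplace transforms. Predictors may be nonlinear, randomized and group-aware.

If $\alpha\le1$, no predictor satisfying either criterion beats a constant. If $\alpha>1$, some predictor satisfying both does, and the optimum is the value of a convex program in finitely many variables. For normal outcomes we also find the optimum under each criterion alone. For normal outcomes whose expected predictions differ across groups by at most $\varepsilon$ in $L^2$, under one more generic condition, the best gain has order $(\log\frac1\varepsilon)^{\alpha-1}$ when $\alpha<1$. At $\alpha=1$ it is asymptotic to an explicit constant over $\log\log\frac1\varepsilon$. Certifying that tolerance through the convex penalty leaves a gain of $O(\varepsilon)$, whatever features are used.

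## 1. Introduction

Many fairness criteria ask that people with the same outcome be treated alike across groups. For a binary outcome and a criterion based on means, this amounts to a few equations. For a real-valued or count outcome it amounts to infinitely many, and it is unclear whether any useful predictor solves them.

Do et al. (2022) formulated two such criteria for GLMs, one for expected predictions and one for expected log-likelihoods. They noted that the trivial model satisfies both. Their fair GLM (F-GLM) penalizes a convex upper bound on the two disparities. They left the tightness of this bound open and suggested applying the penalty to the last layer of a nonlinear model.

To know how far this approach can be improved, one needs the best likelihood that *any* fair predictor attains. We study normal and Poisson populations with regular bounded scores of edge exponent $\alpha$ (Assumption 3.1), whose Laplace transforms have no common zero (Assumption 3.2). Allowing arbitrary predictors, we contribute by:

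- Proving that both criteria have the same threshold in both families: an exactly fair predictor can beat a constant if and only if $\alpha>1$ (Theorem 4.1);
- Computing the optimum under the two criteria together and, for normal outcomes, under each alone (Theorem 4.2);
- Finding the best gain under approximately equalized expected outcomes at and below the threshold, for normal outcomes and under one further generic condition (Theorem 5.1).

For example, suppose two groups have features uniform on unit balls in $\mathbb R^p$ with generic centers. Then useful exactly fair prediction is possible precisely when $p\ge4$ (Corollary 6.1). All proofs are in Appendix A.

## 2. Related Work

We group earlier work by type of outcome.

For binary outcomes, Hardt et al. (2016) obtain equalized odds by randomized post-processing. Kleinberg et al. (2017) show that equal conditional mean scores conflict with calibration within groups.

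For continuous outcomes, Woodworth et al. (2017) relax equalized odds to a second-moment condition. Berk et al. (2017) penalize cross-group pairs, and Oneto et al. (2020) discretize the outcome. Chzhen and Schreuder (2022) give the exact price of demographic parity, which does not condition on the outcome. Khalili et al. (2023) equalize overall group losses, also without conditioning.

The closest work on attainability is by Tang and Zhang (2022). They show that linear predictors cannot satisfy equalized odds in linear non-Gaussian models. They also give an existence theorem for randomized fair predictors, without quantifying their accuracy. Elzayn and Goldin (2026) study the same conditional mean criterion as Do et al. Their impossibility result for regression additionally requires calibration.

We know of no earlier determination of the best likelihood under either criterion of Do et al. for normal or count outcomes.

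Our tools are classical. Unbiased estimation of powers of a natural parameter by integration by parts is a form of Stein's identity (Hudson, 1978). The matrix in Theorem 4.2(b) is of the type introduced by Bhattacharyya (1946). Complex-analytic arguments for unbiasedness in exponential families appear in Linnik (1968). The proof of Theorem 5.1 borrows the $\bar\partial$ device of Hörmander (1967), the contour factor of Newman (1980), and Ehrenpreis's cutoff functions (see Hörmander, 1983, Ch. 1).

## 3. Problem Formulation

### 3.1 Notation and Problem Definition

There are $K\ge2$ groups, with $\pi_k=\mathbb P(A=k)>0$. Given the features $\mathbf X$ and the group $A$, the outcome $Y$ has density $\exp(yS-b(S))$ with respect to a base measure. We call the true linear component $S=S(\mathbf X,A)$ the *score*. Table 1 lists the two families we treat, where $b^*(y)=\sup_\theta\{y\theta-b(\theta)\}$.

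*Table 1. Outcome families.*

| Distribution | Outcome set $\mathcal Y$ | $b(\theta)$ | $\mu(\theta)=b'(\theta)$ | $b^*(y)$ |
|---|---|---|---|---|
| Normal, unit variance | $\mathbb R$ | $\theta^2/2$ | $\theta$ | $y^2/2$ |
| Poisson | $\{0,1,2,\dots\}$ | $e^\theta$ | $e^\theta$ | $y\log y-y$ |

A *predictor* is a random variable $\hat\theta$ that is independent of $Y$ given $(\mathbf X,A)$ and satisfies $\mathbb E|\hat\theta|+\mathbb E\,b(\hat\theta)<\infty$. It predicts the mean $\mu(\hat\theta)$. Write $\bar y=\mathbb EY$ and $V=\operatorname{Var}Y$. The *gain* of $\hat\theta$ is its expected log-likelihood minus that of the best constant:
$$\mathcal G(\hat\theta)=\mathbb E[Y\hat\theta-b(\hat\theta)]-b^*(\bar y).$$

Let $\rho_k$ be the density of $S$ in group $k$, and set
$$\nu_k(s)=e^{-b(s)}\rho_k(s),\qquad Z_k(z)=\int e^{zs}\nu_k(s)\,ds\quad(z\in\mathbb C).$$

**Assumption 3.1 (Regular Bounded Scores).** For some $\alpha\ge0$, each $\nu_k$ is supported on a bounded interval $[s_k^-,s_k^+]$, on which
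$$\nu_k(s)=(s-s_k^-)^\alpha(s_k^+-s)^\alpha g_k(s).$$
Here $g_k$ is positive and infinitely differentiable on the closed interval.

**Assumption 3.2 (No Common Zero).** No complex number is a zero of all of $Z_1,\dots,Z_K$.

Some condition of the second kind is needed, since the true score is fair when the groups are identical. The condition is generic in the following sense. Multiplying $\rho_1$ by $e^{\eta s}$ and renormalizing translates the zeros of $Z_1$ by $-\eta$. Assumption 3.2 therefore holds for all but countably many $\eta$.

### 3.2 Fairness Criteria

For a function $W$ of $(\hat\theta,\mathbf X)$ and any real $y$, define
$$\mathbb E_{ky}[W]=\mathbb E\big[W e^{yS-b(S)}\mid A=k\big]\big/Z_k(y).$$
For $y\in\mathcal Y$, Bayes' rule identifies this with $\mathbb E[W\mid Y=y,A=k]$. The following are the criteria of Do et al., before any discretization of the outcome.

**Definition 3.3 (Equalized Expected Outcomes, EO).** For each $y\in\mathcal Y$, the value $\mathbb E_{ky}[\mu(\hat\theta)]$ does not depend on $k$.

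**Definition 3.4 (Equalized Expected Log-likelihoods, ELL).** For each $y\in\mathcal Y$, the value $\mathbb E_{ky}[y\hat\theta-b(\hat\theta)]$ does not depend on $k$.

### 3.3 What the Linear Component Penalty Can Certify

The F-GLM penalty averages over cross-group pairs with the same outcome. Its population term at $y$ is
$$\mathcal D_{\rm LC}(y)=\sum_{k<l}\mathbb E\big[(\hat\theta^{ky}-\hat\theta^{ly})^2\big],$$
where the $\hat\theta^{ky}$ are independent draws of $\hat\theta$ given $Y=y$ and $A=k$.

**Proposition 3.5.** *Suppose $S$ is bounded, and fix $y\in\mathcal Y$. There is a constant $C$, depending only on $y$ and the population, such that every predictor satisfies $\mathcal G(\hat\theta)\le C\sqrt{\mathcal D_{\rm LC}(y)}$.*

Driving the penalty down to $\varepsilon^2$ thus leaves a gain of $O(\varepsilon)$. Kernel or neural features do not change this.

### 3.4 Fair Predictors Are Described by Polynomials

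Let $m=\lceil\alpha\rceil$, the largest integer strictly below $1+\alpha$. Let $\mathcal P_m$ be the real polynomials of degree at most $m$. For $P\in\mathcal P_m$ define
$$T_kP(s)=\frac{P(-d/ds)\,\nu_k(s)}{\nu_k(s)},\qquad s_k^-<s<s_k^+ .$$
For example, $T_k1=1$, $T_ky=-\nu_k'/\nu_k$ and $T_ky^2=\nu_k''/\nu_k$.

**Lemma 3.6.** *Under Assumptions 3.1 and 3.2, the following hold.*

*(a) For $P\in\mathcal P_m$ and real $y$, $\mathbb E_{ky}[T_kP(S)]=P(y)$.*

*(b) Suppose $\varphi(\hat\theta)$ is integrable and $\mathbb E_{ky}[\varphi(\hat\theta)]$ does not depend on $k$ for $y\in\mathcal Y$. Then there is $P\in\mathcal P_m$ with $\mathbb E_{ky}[\varphi(\hat\theta)]=P(y)$ for all $k$ and all real $y$. Moreover, $\mathbb E[\varphi(\hat\theta)\mid S,A]=T_AP(S)$.*

*(c) If $\hat\theta$ satisfies ELL, there is a polynomial $\Lambda$ with $\mathbb E_{ky}[y\hat\theta-b(\hat\theta)]=\Lambda(y)$ for all $k$ and all real $y$.*

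The criteria ask only that the groups share some function of $y$. The lemma forces that function to be a polynomial. The identities also hold at negative $y$ for counts, and our lower bounds use this.

## 4. Exact Fairness

**Theorem 4.1 (Threshold).** *Let $Y$ be normal or Poisson, and let Assumptions 3.1 and 3.2 hold.*

*(a) If $\alpha\le1$, every predictor satisfying EO or ELL has $\mathcal G(\hat\theta)\le0$.*

*(b) If $\alpha>1$, some predictor satisfies both EO and ELL and has $\mathcal G(\hat\theta)>0$.*

Part (a) covers every model class, including those that do not use $A$. Part (b) gives a predictor with zero disparity under both criteria. By Proposition 3.5, its linear component penalty is positive at every outcome value.

Above the threshold we can identify the optimum.

**Theorem 4.2 (Exact Optima).** *Let Assumptions 3.1 and 3.2 hold with $\alpha>1$.*

*(a) For normal or Poisson outcomes, the supremum of $\mathcal G$ under both criteria equals*
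$$\sup_{R,Q\in\mathcal P_m}\Big\{\mathbb E[YR(Y)-Q(Y)]-b^*(\bar y)\ :\ T_kQ\ge b(T_kR)\text{ on }(s_k^-,s_k^+)\text{ for all }k\Big\}.\tag{1}$$

*(b) For normal outcomes, the maximum of $\mathcal G$ under EO is $\frac12\mathbf v^T\mathbf J^{-1}\mathbf v$, where for $1\le i,j\le\lfloor m/2\rfloor$,*
$$v_j=\operatorname{Cov}(Y,Y^j),\qquad J_{ij}=\operatorname{Cov}\big(T_Ay^i(S),\,T_Ay^j(S)\big).$$
*In particular, for $1<\alpha\le3$ the maximum is*
$$\frac{V^2}{2(V+1+I)},\qquad I=\sum_k\pi_k\int\frac{(\rho_k')^2}{\rho_k},\tag{2}$$
*and it is attained by an affine function of $S-\rho_A'(S)/\rho_A(S)$.*

*(c) For normal outcomes, the supremum of $\mathcal G$ under ELL equals the supremum of $\mathbb E\Lambda(Y)-\bar y^2/2$ over those $\Lambda\in\mathcal P_m$ for which*
$$\int\phi^2\,(T_k\Lambda)\,\nu_k\le2\int(\phi')^2\nu_k\quad\text{for all }k\text{ and all }\phi\in C_c^\infty(s_k^-,s_k^+).\tag{3}$$
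*Each such $\Lambda$ is realized by a deterministic function of $(S,A)$.*

The programs in (a) and (c) have linear objectives and convex feasible sets in finitely many variables. Formula (2) shows that the price of EO is governed by the Fisher information $I$ of the score. This information is finite exactly when $\alpha>1$.

## 5. Approximate Fairness

Let $Y$ be normal. We measure the violation of EO by
$$\mathcal D_{\rm EO}(\hat\theta)=\sum_{k<l}\int_{\mathbb R}\big(\mathbb E_{ky}[\hat\theta]-\mathbb E_{ly}[\hat\theta]\big)^2dy.$$
This is the disparity of Do et al., with their sum over outcomes replaced by an integral. Define
$$\mathcal G^*(\varepsilon)=\sup\{\mathcal G(\hat\theta):\mathcal D_{\rm EO}(\hat\theta)\le\varepsilon^2\},\qquad x_k=\frac{\log\big(g_k(s_k^-)/g_k(s_k^+)\big)}{s_k^+-s_k^-}.$$
The large zeros of $Z_k$ approach the line $\operatorname{Re}z=x_k$. We assume that these lines do not all coincide. This too is generic, since the tilt in Section 3.1 moves $x_1$ by $-\eta$.

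**Theorem 5.1 (Rates).** *Let $Y$ be normal, let Assumptions 3.1 and 3.2 hold, and suppose the $x_k$ are not all equal. As $\varepsilon\to0$,*
$$\mathcal G^*(\varepsilon)=\Theta\big((\log\tfrac1\varepsilon)^{\alpha-1}\big)\quad\text{if }0\le\alpha<1,$$
$$\mathcal G^*(\varepsilon)=\frac{(1+o(1))\,V^2}{2I_0\log\log\frac1\varepsilon}\quad\text{if }\alpha=1.$$
*Here $I_0=\sum_k\pi_k\big(|\rho_k'(s_k^-)|+|\rho_k'(s_k^+)|\big)$, with one-sided derivatives.*

So even where exact fairness allows no gain, a small tolerance permits far more than the $O(\varepsilon)$ of Proposition 3.5.

## 6. An Example

**Corollary 6.1.** *Let $K=2$. In group $k$, let $\mathbf X$ be uniform on the unit ball of $\mathbb R^p$ centered at $\mathbf c_k$, and let $S=\mathbf X\boldsymbol\beta$ with $\boldsymbol\beta\ne0$. Fix $\boldsymbol\beta$ and $\mathbf c_1$. For all but countably many values of $\mathbf c_2\boldsymbol\beta$, the following hold.*

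*(a) For normal or Poisson outcomes, positive gain under EO, under ELL, or under both is possible if and only if $p\ge4$.*

*(b) For normal outcomes, $\mathcal G^*$ is as in Table 2.*

*(c) For normal outcomes, suppose also that $p\ge2$ and that $\mathbf c_1-\mathbf c_2$ is not parallel to $\boldsymbol\beta$. Then deterministic functions of $\mathbf X$ alone attain a fixed positive fraction of $\mathcal G^*(\varepsilon)$, for every $\varepsilon\ge0$.*

*Table 2. Best gain for normal outcomes with features uniform on balls. The first three rows are asymptotic as $\varepsilon\to0$.*

| Features | Best gain |
|---|---|
| $p=1$ | $\mathcal G^*(\varepsilon)=\Theta\big(1/\log\frac1\varepsilon\big)$ |
| $p=2$ | $\mathcal G^*(\varepsilon)=\Theta\big(1/\sqrt{\log(1/\varepsilon)}\big)$ |
| $p=3$ | $\mathcal G^*(\varepsilon)\sim\lVert\boldsymbol\beta\rVert^2V^2\big/\big(6\log\log\frac1\varepsilon\big)$ |
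| $4\le p\le7$ | $\mathcal G^*(0)=\frac12V^2\Big/\Big(V+1+\frac{p(p-1)}{(p-3)\lVert\boldsymbol\beta\rVert^2}\Big)$ |

Part (c) covers the setting of Do et al., in which the sensitive attribute is not an input to the predictor.

## 7. Conclusions

For normal and Poisson populations with regular bounded scores and no common zero, the two GLM fairness criteria allow useful prediction exactly when $\alpha>1$. In that range the optimum under both criteria is given by a finite-dimensional convex program. A vanishing linear component penalty retains none of this gain.

The results concern a known, correctly specified population, and do not address estimation. Our constructions use the group, except in Corollary 6.1(c). Useful EO predictions must also be unbounded: otherwise the polynomial in Lemma 3.6(b) is constant and there is no gain (Appendix A.4).

Two questions remain open for counts: the optimum under ELL alone, and the analogue of Theorem 5.1.

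## Appendix A. Proofs

The positive constants $c,C$ may change from line to line. In A.2 and A.6–A.8 they do not depend on the predictor, on $r$ or on $\varepsilon$. We write $x=\operatorname{Re}z$ and $e_k(x)=e^{s_k^-x}+e^{s_k^+x}$. We write $\delta=\delta(s)$ for the distance from $s$ to the nearer endpoint of the support. The index $k$ is dropped when the group is fixed.

### A.1 The Size of $Z_k$

**Lemma A.1.** *Under Assumption 3.1, for real $x$,*
$$c\,e_k(x)(1+|x|)^{-1-\alpha}\le Z_k(x)\le C\,e_k(x)(1+|x|)^{-1-\alpha}.\tag{4}$$
*Fix $\eta>0$, and let $t_j=\pi(1+\alpha+2j)/(s_k^+-s_k^-)$ for integers $j\ge0$. For large $|z|$,*
$$|Z_k(z)|\ge c\,e_k(x)|z|^{-1-\alpha}\quad\text{if }|x-x_k|\ge\eta\text{ or }|\operatorname{Im}z|\in\{t_j\}.\tag{5}$$

*Proof.* We use the expansion of Kummer's function (Olver et al., 2010, 13.4.1 and 13.7.2). For fixed $u,v>0$, uniformly as $|\zeta|\to\infty$ with $0\le\arg\zeta\le\pi$,
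$$\int_0^1e^{\zeta t}t^{u-1}(1-t)^{v-1}dt=\Gamma(v)e^\zeta\zeta^{-v}\big(1+O(|\zeta|^{-1})\big)+\Gamma(u)e^{i\pi u}\zeta^{-u}\big(1+O(|\zeta|^{-1})\big).$$

Fix an integer $N\ge\alpha+2$. Write $g$ as a polynomial plus a remainder that vanishes to order $N$ at both endpoints. After $N$ integrations by parts, the remainder contributes $O(e(x)|z|^{-N})$ to $Z(z)$. Expand the polynomial in products $(s-s^-)^i(s^+-s)^j$ and apply the formula above to each. For $\operatorname{Im}z\ge0$ this gives
$$Z(z)=\frac{\Gamma(1+\alpha)(s^+-s^-)^\alpha}{z^{1+\alpha}}\Big[g(s^+)e^{s^+z}+e^{i\pi(1+\alpha)}g(s^-)e^{s^-z}+O\big(e(x)/|z|\big)\Big].$$

The ratio of the moduli of the two main terms is $e^{(s^+-s^-)(x-x_k)}$. Their arguments agree when $\operatorname{Im}z=t_j$. This proves (5) in the upper half-plane, and conjugation gives the lower one. The same expansion and the positivity of $Z$ on $\mathbb R$ give (4). ∎

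### A.2 Proposition 3.5

The weight $e^{yS-b(S)}/Z_k(y)$ is bounded below. So independent draws $\hat\theta^k$ of $\hat\theta$ given $A=k$ satisfy
$$\sum_{k<l}\mathbb E(\hat\theta^k-\hat\theta^l)^2\le C\,\mathcal D_{\rm LC}(y).$$
The left side bounds every within-group variance and every squared difference of group means. Hence $\operatorname{Var}\hat\theta\le C\mathcal D_{\rm LC}(y)$. Finally,
$$\mathcal G(\hat\theta)=\operatorname{Cov}(\hat\theta,Y)+\mathbb E[\bar y\hat\theta-b(\hat\theta)]-b^*(\bar y)\le\operatorname{Cov}(\hat\theta,Y)\le\sqrt{V\operatorname{Var}\hat\theta}.\qquad∎$$

### A.3 Lemma 3.6

**(a)** We have $\nu^{(j)}=O(\delta^{\alpha-j})$. This tends to zero at the endpoints for $j<m$ and is integrable for $j\le m$. Integration by parts gives $\int e^{ys}(-1)^j\nu^{(j)}=y^jZ(y)$ for $j\le m$.

**(b) and (c)** For integrable $\varphi(\hat\theta)$, put
$$f_k(s)=\mathbb E[\varphi(\hat\theta)\mid S=s,A=k],\qquad F_k^\varphi(z)=\int e^{zs}f_k\nu_k.$$
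Then $\mathbb E_{ky}[\varphi(\hat\theta)]=F_k^\varphi(y)/Z_k(y)$ and $|F_k^\varphi(z)|\le Ce_k(x)$. Dominated convergence gives $F_k^\varphi(y)=o(e_k(y))$ as $y\to\pm\infty$. By (4),
$$\mathbb E_{ky}[\varphi(\hat\theta)]=o(|y|^{1+\alpha}).\tag{6}$$

Let $H_k=F_k^\varphi$ in case (b), and $H_k(z)=zF_k^{\rm id}(z)-F_k^b(z)$ in case (c). The function $H_kZ_l-H_lZ_k$ is the Laplace transform of a compactly supported distribution of order at most one. It vanishes at $0,1,2,\dots$. Polynomials in $e^s$ are dense in $C^1$ on compact intervals, so the distribution is zero.

Hence the ratios $H_k/Z_k$ are one meromorphic function. By Assumption 3.2 it has no poles. By (5) for group 1, it is $O(t_j^{2+\alpha})$ on the boundaries of the squares $\max(|x|,|\operatorname{Im}z|)\le t_j$. Cauchy's estimates show that it is a polynomial. This proves (c).

In case (b), (6) shows that this polynomial $P$ has degree at most $m$. By (a), the functions $f_k\nu_k$ and $(T_kP)\nu_k$ have the same Laplace transform, so they agree almost everywhere. ∎

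### A.4 Theorem 4.1

**(a), EO.** By Lemma 3.6(b), $\mathbb E_{ky}[\mu(\hat\theta)]=P(y)$ with $\deg P\le1$. For normal outcomes, $P(y)^2\le\mathbb E_{ky}[\hat\theta^2]=o(y^2)$ by (6). For Poisson outcomes, $P$ is positive on all of $\mathbb R$. In both cases $P$ is a constant, say $\mu(\theta_1)$.

For $y\in\mathcal Y$, the function $y\theta-b(\theta)$ is concave in $\mu(\theta)$ in both families. Jensen's inequality conditional on $Y$ gives
$$\mathbb E[Y\hat\theta-b(\hat\theta)]\le\bar y\theta_1-b(\theta_1)\le b^*(\bar y).$$

**(a), ELL.** Let $\Lambda$ be the polynomial of Lemma 3.6(c). Fix a group and put $R(y)=\mathbb E_{ky}[\hat\theta]$ and $Q(y)=\mathbb E_{ky}[b(\hat\theta)]$. Then $\Lambda=yR-Q$. By (6), both $R$ and $Q$ are $o(y^2)$. Since $\mathbb E_{ky}$ is an expectation under a probability measure, $\Lambda(y)\le b^*(y)$ for every real $y$ in the range of $\mu$.

We claim that $\Lambda$ is affine. For normal outcomes, $R^2\le2Q$, so $\Lambda=o(y^2)$ and the claim follows.

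For Poisson outcomes, $\Lambda=o(|y|^3)$, so $\deg\Lambda\le2$. Letting $y\to+\infty$ in $\Lambda(y)\le y\log y-y$ shows that the quadratic coefficient is at most zero. For $y<0$, Jensen's inequality $R\le\log Q$ gives
$$\Lambda(y)\ge-|y|\log Q(y)-Q(y)\ge-o(y^2)\qquad(y\to-\infty).$$
So the quadratic coefficient is also at least zero, and the claim holds.

Write $\Lambda(y)=\theta_1y+\lambda_0$. At $y=\mu(\theta_1)$, the bound $\Lambda\le b^*$ reads $\lambda_0\le-b(\theta_1)$. Therefore $\mathbb E\Lambda(Y)\le\bar y\theta_1-b(\theta_1)\le b^*(\bar y)$.

**(b)** We first show that every feasible pair $(R,Q)$ in (1) is realized by a predictor. Given $(\mathbf X,A)$, draw $\hat\theta$ from the normal law with mean $T_AR(S)$ and variance
$$2\,T_AQ(S)-(T_AR(S))^2\ \ \text{(normal)},\qquad 2\big(\log T_AQ(S)-T_AR(S)\big)\ \ \text{(Poisson)}.$$
The variance is nonnegative by feasibility. It is at most $2|T_AQ(S)|+2|T_AR(S)|$, so it is integrable. Also $\mathbb E[b(\hat\theta)\mid\mathbf X,A]=T_AQ(S)$.

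By Lemma 3.6(a), $\mathbb E_{ky}[\hat\theta]=R(y)$ and $\mathbb E_{ky}[b(\hat\theta)]=Q(y)$. Since $\mu$ is either the identity or $b$, both criteria hold. The gain is the objective in (1).

It remains to find a feasible pair with positive objective. We have $T_ky=O(\delta^{-1})$ and $T_ky^2=\alpha(\alpha-1)\delta^{-2}+O(\delta^{-1})$. As $\alpha>1$, there is $P_0=C_1y^2+C_2\in\mathcal P_m$ with $(T_ky)^2\le T_kP_0$ for all $k$. For $\eta>0$, take
$$R=\bar y+\eta y,\qquad Q=\tfrac12\bar y^2+\eta\bar y\,y+\tfrac12\eta^2P_0\qquad\text{(normal)},$$
$$R=\log\bar y+\eta y-\eta^2P_0,\qquad Q=\bar y\,(1+\eta y+\eta^2P_0)\qquad\text{(Poisson)}.$$

The first pair is feasible by expanding the square. For the second, apply $e^{v-v^2}\le1+v+v^2$ with $v=\eta T_ky$. This inequality follows from $\log(1+v)\ge v-v^2$ when $v\ge-\frac12$, and from $e^{-3/4}<\frac34\le1+v+v^2$ otherwise.

In both cases the objective is $\eta V-O(\eta^2)$, which is positive for small $\eta$. ∎

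### A.5 Theorem 4.2

**(a)** Suppose both criteria hold. By Lemma 3.6 they hold for all real $y$. In the normal case, subtraction shows that $\mathbb E_{ky}[b(\hat\theta)]$ does not depend on $k$. In the Poisson case it shows this for $y\,\mathbb E_{ky}[\hat\theta]$, and hence for $\mathbb E_{ky}[\hat\theta]$ by continuity.

Lemma 3.6(b) now gives $R,Q\in\mathcal P_m$ with $\mathbb E[\hat\theta\mid S,A]=T_AR(S)$ and $\mathbb E[b(\hat\theta)\mid S,A]=T_AQ(S)$. Jensen's inequality and continuity make $(R,Q)$ feasible, with objective $\mathcal G(\hat\theta)$. The converse was shown in A.4.

**(b)** For normal outcomes,
$$\mathcal G(\hat\theta)=\operatorname{Cov}(\hat\theta,Y)-\tfrac12\mathbb E(\hat\theta-\bar y)^2.\tag{7}$$
Replacing $\hat\theta$ by $\mathbb E[\hat\theta\mid S,A]$ preserves each $\mathbb E_{ky}[\hat\theta]$ and does not lower (7). So we may take $\hat\theta=T_AR(S)$.

By (6), $R(y)^2\le\mathbb E_{ky}[\hat\theta^2]=o(|y|^{1+\alpha})$, so $2\deg R\le m$. Conversely, if $2j\le m$ then $(T_ky^j)^2\nu_k=O(\delta^{\alpha-2j})$ is integrable. Every $R$ with $2\deg R\le m$ therefore gives an EO predictor.

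Let $\mathbf a$ be the vector of nonconstant coefficients of $R$. With the best constant term, (7) equals $\mathbf a^T\mathbf v-\frac12\mathbf a^T\mathbf J\mathbf a$. The matrix $\mathbf J$ is positive definite, because $T_AR(S)$ is constant only if $R$ is. Maximizing over $\mathbf a$ gives the claim.

For $1<\alpha\le3$ we have $\lfloor m/2\rfloor=1$ and $T_ky=s-\rho_k'/\rho_k$. Since $\int\rho_k'=0$ and $\int s\rho_k'=-1$, we get $J_{11}=\operatorname{Var}S+2+I=V+1+I$.

**(c)** Suppose ELL holds. By (6) and Cauchy–Schwarz, $\Lambda(y)=o(|y|^{(3+\alpha)/2}+|y|^{1+\alpha})$. As $\alpha>1$, this gives $\Lambda\in\mathcal P_m$.

Fix a group, and let $f$ and $q\ge f^2/2$ be the conditional means of $\hat\theta$ and $\hat\theta^2/2$ given $S$. Uniqueness of Laplace transforms gives $-(f\nu)'-q\nu=(T\Lambda)\nu$ as distributions. Testing against $\phi^2$ proves (3):
$$\int\phi^2(T\Lambda)\nu\le\int\big(2\phi\phi'f-\tfrac12\phi^2f^2\big)\nu\le2\int(\phi')^2\nu.$$

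For the converse we use Jacobi's criterion (Hartman, 1964, Ch. XI, §6). Let $a>0$ and $w$ be smooth on an open interval, and suppose $\int(a\phi'^2-w\phi^2)\ge0$ for all compactly supported smooth $\phi$. Then $(au')'+wu=0$ has a positive solution on that interval.

Apply this with $a=2\nu$ and $w=(T\Lambda)\nu$, and put $f=2u'/u$. Then
$$-(f\nu)'-\tfrac12f^2\nu=(T\Lambda)\nu,\qquad\text{that is,}\qquad f'=-\tfrac12f^2-\frac{\nu'}{\nu}f-T\Lambda.\tag{8}$$

We claim that $|f|\le C_0\delta^{-m/2}$ for a large constant $C_0$. Fix $s$ and write $\delta=\delta(s)$. Within distance $\delta/2$ of $s$ we have $|\nu'/\nu|\le C/\delta$ and $|T\Lambda|\le C\delta^{-m}$. Since $m\ge2$, (8) gives $f'\le-f^2/4$ at every such point where $|f|\ge C_0\delta^{-m/2}$.

Suppose $|f(s)|$ exceeded this bound. Moving right if $f(s)<0$ and left if $f(s)>0$, the value $|f|$ would blow up within distance $4/|f(s)|<\delta/2$. This contradicts the smoothness of $f$ and proves the claim.

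Since $m<1+\alpha$ and $m/2<\alpha$, the function $f^2\nu$ is integrable and $f\nu$ tends to zero at the endpoints. Multiply the first identity in (8) by $e^{ys}$ and integrate by parts. This gives $\mathbb E_{ky}[yf(S)-f(S)^2/2]=\Lambda(y)$. Doing so in each group yields the required predictor. ∎

### A.6 Theorem 5.1: Upper Bound on the Gain

We first pass from real points to the complex plane.

**Lemma A.2.** *Let $\sigma$ be a signed measure on $[-L,L]$ with total variation at most $C$, and let $W(z)=\int e^{zs}d\sigma$. Let $0<\varepsilon<1$. Suppose that for some $u\in[0,1]$ we have $|W(u+j)|\le C\varepsilon e^{Lj}$ for all integers $j\ge0$. Then $|W(z)|\le C\varepsilon^ce^{C|z|}$ for all $z$.*

*Proof.* Put $t=1-e^{s-L}\in[0,\tau^2]$, where $\tau=(1-e^{-2L})^{1/2}<1$. Then $e^{zs}=e^{us}e^{L(z-u)}(1-t)^{z-u}$. By Cauchy's estimate on $|t|=\tau$, the $j$th Taylor coefficient of $(1-t)^{z-u}$ is at most $Ce^{C|z|}\tau^{-j}$ in modulus. The bound $t\le\tau^2$ and the binomial expansion of $t^j$ give
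$$\Big|\int e^{us}t^jd\sigma\Big|\le C\min(\tau^{2j},2^j\varepsilon).$$
Finally, $\sum_j\min(\tau^j,(2/\tau)^j\varepsilon)\le C\varepsilon^c$. ∎

Let $\mathcal D_{\rm EO}(\hat\theta)\le\varepsilon^2$, and put $n^2=\mathbb E(\hat\theta-\bar y)^2$. We may assume $\mathcal G(\hat\theta)>0$, so $n\le2\sqrt V$ by (7). Define $f_k$ and $F_k$ as in A.3 for $\varphi(\theta)=\theta-\bar y$, and let $R_k=F_k/Z_k$. Cauchy–Schwarz and (4) give
$$|F_k(z)|\le Cn\,Z_k(2x)^{1/2}\le Cn\,e_k(x)(1+|x|)^{-(1+\alpha)/2}.\tag{9}$$

Averaging over $u\in[0,1]$ yields one $u$ with $|R_k(u+j)-R_l(u+j)|\le\varepsilon$ for all $k,l$ and all integers $j$. Apply Lemma A.2 to $W_{kl}=F_kZ_l-F_lZ_k$, with $L=2\max_k|s_k^\pm|$. We obtain $|W_{kl}(z)|\le C\varepsilon^ce^{C|z|}$.

**Step 1: one analytic function approximates every $R_k$.** Put
$$N=\sum_k\frac{|Z_k|^2}{e_k^2},\qquad U_k=\frac{\overline{Z_k}}{e_k^2N},\qquad\Phi=\sum_kU_kF_k.$$
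We have $N\ge c(1+|z|)^{-2-2\alpha}$. For large $|z|$ this follows from (5), because the $x_k$ are not all equal. For bounded $z$ it follows from Assumption 3.2.

The functions $Z_k/e_k$ and their first partial derivatives are bounded, so $|U_k|+|\bar\partial U_k|\le Ce^{C|z|}$. From $\sum_kU_kZ_k=1$ we get
$$\bar\partial\Phi=\sum_{k,l}(\bar\partial U_k)\,U_l\,W_{kl},\qquad F_k-\Phi Z_k=\sum_lU_lW_{kl}.$$
Take $r=c_1\log(1/\varepsilon)$ with $c_1$ a small constant. Then $|\bar\partial\Phi|\le Ce^{-2r}$ on $|z|\le r$, and $|R_k-\Phi|\le Ce^{-2r}$ on $[-r,r]$.

Let $\Psi(z)=\Phi(z)(1+z^2/r^2)$. By (9) and the bound on $N$,
$$|\Phi(z)|\le Cn(1+|z|)^{1+\alpha}(1+|x|)^{-(1+\alpha)/2}.$$
On $|z|=r$ we have $|1+z^2/r^2|=2|x|/r$. Since $\alpha\le1$, it follows that $|\Psi|\le Cnr^{(1+\alpha)/2}$ on this circle.

By the Cauchy–Pompeiu formula, $\Psi$ differs inside the disc from the Cauchy integral of its boundary values by at most $Cr\sup|\bar\partial\Psi|\le Ce^{-r}$. Divide that Cauchy integral by $1+z^2/r^2$. The result is analytic and $O(nr^{(1+\alpha)/2})$ on $|z|\le3r/4$. Its Taylor expansion, after taking real parts, gives numbers $h_0,h_1$ such that, for all $k$ and all real $|y|\le r/2$,
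$$R_k(y)=h_0+h_1y+O\big(ny^2/r+e^{-r}\big),\qquad|h_1|\le Cnr^{(\alpha-1)/2}.\tag{10}$$
Setting $y=0$ shows $|h_0|\le C(n+e^{-r})$.

**Step 2: the gain.** We have $\operatorname{Cov}(\hat\theta,Y)=\mathbb E[R_A(Y)(Y-\bar y)]$. On $|Y|\le r/2$ use (10). On the complement use Cauchy–Schwarz, the bound $\mathbb ER_A(Y)^2\le n^2$, and the Gaussian tails of $Y$. With (7), this gives
$$\mathcal G(\hat\theta)\le|h_1|V-\tfrac12n^2+C/r.\tag{11}$$
For $\alpha<1$, insert (10) and maximize over $n$. The result is $\mathcal G(\hat\theta)\le Cr^{\alpha-1}$, as required.

**Step 3: the case $\alpha=1$.** Let $y_0=\log r$ and $\gamma=y_0^{-1/2}$. Let $\|\cdot\|_*$ be the norm of $L^2([y_0,r/y_0],\,y^{-3}dy)$. All $o(1)$ terms below are uniform over predictors as $r\to\infty$.

Fix a group. For some $a>0$ we have $\nu(s^+-u)=au(1+O(u))$ and $Z(y)=ae^{s^+y}y^{-2}(1+O(1/y))$. Splitting $F(y)$ at distance $\gamma$ from $s^+$ gives, for $y\ge y_0$,
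$$|R(y)|\le(1+o(1))\,y^2\int_0^\gamma e^{-yu}|f(s^+-u)|\,u\,du+Cny^2e^{-\gamma y}.$$
By Cauchy–Schwarz, the square of the integral is at most $y^{-1}\int_0^\gamma e^{-yu}f(s^+-u)^2u^2du$. Integrating in $y$ gives
$$\|R\|_*\le(1+o(1))\Big(\int_0^\gamma f(s^+-u)^2u\,du\Big)^{1/2}+o(1)\,n.$$
Also $\|1\|_*\le1/y_0$, $\|y^2/r\|_*\le1/y_0$, and $\|y\|_*^2=(1+o(1))\log r$. So (10) yields
$$|h_1|\sqrt{\log r}\le(1+o(1))\Big(\int_0^\gamma f(s^+-u)^2u\,du\Big)^{1/2}+o(1)\,n+Ce^{-r}.$$

Using negative $y$ gives the same inequality at $s^-$. Combine these $2K$ inequalities in $\ell^2$ with weights $\pi_k|\rho_k'(s_k^\pm)|$. Within distance $\gamma$ of an endpoint, $\rho_k=(1+o(1))|\rho_k'(s_k^\pm)|\delta$. The weighted sum of the integrals is therefore at most $(1+o(1))n^2$, and
$$|h_1|\sqrt{I_0\log r}\le(1+o(1))\,n+Ce^{-r}.$$
Maximizing (11) over $n$ gives $\mathcal G(\hat\theta)\le(1+o(1))V^2/(2I_0\log r)$. Since $\log r=\log\log\frac1\varepsilon+O(1)$, the upper bound follows. ∎

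### A.7 Theorem 5.1: A Matching Predictor

The function $-\nu'/\nu$ is not available as a fair predictor when $\alpha\le1$. We smooth it at scale $1/r$, using a different one-sided kernel at each endpoint. The two kernels will have almost the same Fourier transform at frequencies up to $r$. Throughout, $r$ is large.

**Kernels.** Let $h=\min_k(s_k^+-s_k^-)/4$ and $q=\lfloor hr/4\rfloor$. Let $\omega$ be the density of a sum of $q$ independent uniform variables on $[-h/(2q),h/(2q)]$. Its Fourier transform is the $q$th power of a sinc function, so
$$|\hat\omega(\xi+iy)|\le e^{h|y|/2}\min\big\{1,(r/(2|\xi|))^q\big\}.\tag{12}$$
Put $w=\mathbf 1_{[-h/2,h/2]}*\omega$. This function is even and supported in $[-h,h]$. It satisfies $w(0)=1$ and $|w^{(j)}|\le(2q/h)^j\le r^j$ for $j\le2$.

Fix a real even Schwartz function $\phi$ with $\phi(0)=1$ and Fourier support in $2\le|\xi|\le3$. Let $\psi(s)=\phi(rs)w(s)$. Then
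$$|\psi^{(j)}(s)|\le Cr^j(1+r|s|)^{-3}\ \ (j\le2),\qquad|\hat\psi(\xi)|\le C2^{-q}\ \ (|\xi|\le r).$$
The second bound holds because $\hat\psi(\xi)$ involves $\hat w$ only at frequencies of size at least $r$.

Define $\kappa_+=\psi'\mathbf 1_{s<0}$ and $\kappa_-=-\psi'\mathbf 1_{s>0}$. Both integrate to $1$. Both are Lipschitz, since $\psi'(0)=0$. Set $R_*(y)=y\int e^{ys}\kappa_\pm(s)ds$, where the sign is that of $y$. This function is the same for all groups, and $|R_*(y)-y|\le Cy^2/r$.

**Gluing.** Fix a group, extend $\nu$ by zero, and put $G_\pm=-\nu*\kappa_\pm'$. Then $G_+$ vanishes to the right of $s^+$, and $G_-$ vanishes to the left of $s^-$. For $\pm y\ge0$ we have $\int e^{ys}G_\pm=Z(y)R_*(y)$.

Let $s^0$ be the midpoint of the support, and define
$$\chi_-=\mathbf 1_{[s^--2h,\,s^0]}*\omega,\qquad\chi_+=\mathbf 1_{[s^0,\,s^++2h]}*\omega,\qquad G=\chi_-G_-+\chi_+G_+ .$$
The two cutoffs sum to $1$ on the supports of $G_\pm$, and $G$ is supported in $[s^-,s^+]$. Put $f=G/\nu$ and $R(y)=\mathbb E_{ky}[f(S)]$.

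**Disparity.** Let $H=G_+-G_-=-\nu*\psi''$. Then $\|H\|_1\le Cr$, and $|\hat H(\xi)|\le Cr^22^{-q}$ for $|\xi|\le r$. For $y\ge0$,
$$R(y)-R_*(y)=-\frac1{Z(y)}\int e^{ys}\chi_-H .$$
Parseval's identity and (12), split at $|\xi|=r$, bound this by $Cr^32^{-q}e^{Cy}$. Since $\chi_-$ vanishes to the right of $s^+-h$, (4) also bounds it by $Cr(1+y)^2e^{-hy}$.

Use the first bound for $y\le c_2r$, with $c_2$ small, and the second otherwise. Negative $y$ is symmetric. We obtain
$$|R(y)-R_*(y)|\le Ce^{-c(r+|y|)}\qquad(y\in\mathbb R).$$
Doing this in every group defines $f_A(S)$ with
$$\mathcal D_{\rm EO}(f_A(S))\le Ce^{-cr},\qquad\operatorname{Cov}(f_A(S),Y)=V+O(1/r).\tag{13}$$

**Second moment.** Suppose $\delta(s)\le1/r$, say near $s^+$. Then $G(s)=G_+(s)$, which involves only values of $\nu$ to the right of $s$. Since $\|\kappa_+'\|_1\le Cr$, we get $|G|\le Cr\delta^\alpha$.

Suppose instead that $\delta(s)\ge1/r$. Write $G_\pm=-\nu'*\kappa_\pm$, where $\nu'$ is the distributional derivative. It has mass at most $C\ell^\alpha$ on any interval of length $\ell$. Points within $\delta/2$ of $s$ contribute $O(\delta^{\alpha-1})$ to the convolution. The remaining points, grouped dyadically, contribute at most
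$$C\sum_{j\ge0}r(2^jr\delta)^{-3}(2^j\delta)^\alpha\le C\delta^{\alpha-1}.$$
So for $\alpha<1$,
$$\mathbb Ef_A(S)^2\le C\int_0^{1/r}r^2u^\alpha du+C\int_{1/r}^\infty u^{\alpha-2}du\le Cr^{1-\alpha}=:I_r.$$

For $\alpha=1$, the function $\nu'$ is bounded on $\mathbb R$ and Lipschitz inside the support. Thus $|\nu'(s-t)-\nu'(s)|\le C|t|/\delta(s)$ for all $t$, and $G=-\nu'+O(1/(r\delta))$. Where $\delta\ge1/r$ it follows that
$$f^2\rho=\frac{|\rho'(s^\pm)|}{\delta}+O\Big(1+\frac1{r\delta^2}\Big),$$
with $s^\pm$ the nearer endpoint. The region $\delta\le1/r$ contributes $O(1)$. Hence $\mathbb Ef_A(S)^2\le I_0\log r+C=:I_r$.

**The predictor.** Take $r=C_3\log(1/\varepsilon)$ with $C_3$ a large constant, and let
$$\hat\theta=\bar y+\frac V{I_r}\big(f_A(S)-\mathbb Ef_A(S)\big).$$
By (13), $\mathcal D_{\rm EO}(\hat\theta)\le\varepsilon^2$ for small $\varepsilon$. By (7) and (13), $\mathcal G(\hat\theta)\ge(1-o(1))V^2/(2I_r)$. This matches A.6 in both cases. ∎

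### A.8 Corollary 6.1

In group $k$, $S=a_k+\|\boldsymbol\beta\|U$, where $a_k=\mathbf c_k\boldsymbol\beta$ and $U$ has density proportional to $(1-u^2)^{(p-1)/2}$ on $[-1,1]$. So Assumption 3.1 holds with $\alpha=(p-1)/2$.

Let $\rho$ be the density of $\|\boldsymbol\beta\|U$, and fix a zero $z$ of $Z_1$. Then $Z_2(z)=0$ exactly when
$$\int e^{zt-b(t+a_2)}\rho(t)\,dt=0.$$
The left side is analytic in $a_2$. Up to a nonvanishing factor, it is the Laplace transform of a nonzero measure, in the variable $a_2$ (normal) or $e^{a_2}$ (Poisson). It therefore has countably many zeros. Since $Z_1$ also has countably many zeros, Assumption 3.2 fails for only countably many $a_2$, one of which is $a_1$. For normal outcomes, direct calculation gives $x_k=a_k$.

**(a)** This is Theorem 4.1.

**(b)** Apply Theorem 5.1 and (2). For $p=3$, each endpoint slope of $\rho$ has size $3/(2\|\boldsymbol\beta\|^2)$, so $I_0=3/\|\boldsymbol\beta\|^2$. For $p\ge4$, with $\mathrm B$ the beta function,
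$$\|\boldsymbol\beta\|^2I=4\alpha^2\,\frac{\mathrm B(3/2,\alpha-1)}{\mathrm B(1/2,\alpha+1)}=\frac{\alpha(2\alpha+1)}{\alpha-1}=\frac{p(p-1)}{p-3}.$$

**(c)** As in A.5(b), it suffices to start from a predictor $\bar y+f_A(S)$. The hyperplane $\mathbf x\boldsymbol\beta=s$ cuts the two balls in slices $B_1,B_2$, with volumes $v_1,v_2$ and overlap $v_{12}$. Label them, for this $s$, so that $v_1\ge v_2$, and suppose $v_1>0$.

The slices have radii at most $1$, and their centers differ by a fixed nonzero vector. So $B_2$ lies in the translate of $B_1$ by that vector. It follows that $v_1-v_{12}\ge cv_1$, uniformly in $s$. Define
$$\tilde f=f_2(s)\ \text{ on }B_2,\qquad\tilde f=\frac{f_1(s)v_1-f_2(s)v_{12}}{v_1-v_{12}}\ \text{ on }B_1\setminus B_2,$$
taking $f_2(s)=0$ if $B_2$ is empty.

Then $\mathbb E[\tilde f(\mathbf X)\mid S,A]=f_A(S)$, so the disparity and the covariance with $Y$ are unchanged. The integral of $\tilde f^2$ over $B_1\cup B_2$ is at most $C(f_1^2v_1+f_2^2v_2)$. Hence $\mathbb E\tilde f(\mathbf X)^2\le C_4\,\mathbb Ef_A(S)^2$ for a constant $C_4\ge1$.

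By (7), the predictor $\bar y+\tilde f(\mathbf X)/C_4$ has at least $1/C_4$ times the original gain, and its disparity is no larger. ∎
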